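\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem*{Def}{Definition}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{The Sample Complexity of\\ Triple Instrumented Difference-in-Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far triple instrumented difference-in-differences (DID-IV) extends beyond two demographic groups and a staggered instrument. We consider complete panels in which monotonicity and common acceleration identify every complier effect, and in which compliers make up at least a share $\kappa$ of every exposed cell. In the worst such design, how many units per state and group are needed to learn the sign of a common effect of one standard deviation? With two groups, or with a staggered instrument, the answer is of order $\kappa^{-2}$. With three groups and an instrument that can switch off, it is $\exp(\Theta(1/\kappa))$ as $\kappa\to0$. With $K\geq3$ groups and $\kappa\leq1/8$, it is $\exp(\kappa^{-\Theta(K)})$, doubly exponential in $K$. The upper bounds are attained by a weighted Wald estimator and hold for any number of states and periods. The difficulty requires imperfect compliance: for fixed $\kappa>3/4$, a bounded number of units per state and group always suffices.
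\end{abstract}

\newpage
\section{Introduction}\label{sec1}

Triple instrumented difference-in-differences (DID-IV) uses a policy shock that varies across states, demographic groups and periods as an instrument for a treatment. \citet{Miyaji2025} shows that a ratio of two triple differences identifies the local average treatment effect on the treated (LATET), under monotonicity and common acceleration in the treatment and the outcome. He also shows that the sample analog is root-$n$ consistent. His design has two demographic groups, one of them never exposed, and an instrument that stays on once adopted.

Neither restriction looks essential. Triple differences are often applied to many groups \citep{Strezhnev2023}, and policies expire or change their eligibility rules. The identification argument carries over whenever the unexposed cells determine the state-group, state-period and group-period fixed effects. We call such designs \emph{identifying}. It is natural to expect that an identifying design can be estimated with reasonable precision if every exposed cell has a substantial share of compliers.

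In this paper, we show that either restriction can be dropped at no cost in the worst-case order of the sample size, and we quantify the cost of dropping both. Suppose that the complier share is at least $\kappa$ in every exposed cell. We give the researcher an easy task: outcomes have variance at most one, all LATETs equal $+1$ or all equal $-1$, and she must find the sign. Let $n^*(K,\kappa)$ be the number of units per state and group that this takes in the worst identifying design with $K$ groups. For $\kappa\leq1/8$, we prove that
\begin{align*}
n^*(2,\kappa)\asymp\kappa^{-2},\qquad
\log n^*(3,\kappa)\asymp\kappa^{-1},\qquad
\log\log n^*(K,\kappa)\asymp K\log(1/\kappa)\quad(K\geq3),
\end{align*}
where $\asymp$ means equality up to absolute positive factors. For fixed $K\geq4$, the order of $\log n^*$ lies between $\kappa^{-(K-3)}$ and $\kappa^{-(K-2)}$. We do not determine the exact exponent in that case.

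The lower bounds are explicit. Suppose that at least one unit in eight complies in every exposed cell. Then $16{,}384$ units per state and group suffice in every identifying staggered design. Yet there is an identifying design with $12$ groups, and at most $416$ states and periods, in which every procedure needs more than $10^{18}$. This holds even if the first stage is known, noncompliance is one-sided, and all individuals have the same treatment effect.

The mechanism is variation in compliance across cells. In an identifying design, the fixed effects cannot absorb the first stage exactly. We construct designs in which they absorb it up to an exponentially small error, although it is zero in unexposed cells and at least $\kappa$ in exposed cells. This cannot happen in sharp triple differences, where $\kappa=1$, or for any $\kappa>3/4$. Conversely, we bound the error from below in terms of $K$ and $\kappa$ alone, however many states and periods there are.

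This paper builds on the DID-IV literature \citep{dC2010,Hudson2017,dCDH2018,Miyaji2024}. \citet{Chen2025} and \citet{RP2026} develop efficient and doubly robust estimators for staggered DID-IV, and \citet{Olden2022}, \citet{Strezhnev2023} and \citet{Ortiz2025} study sharp triple differences. Our identification step is the estimability argument behind imputation \citep{BJS2024}, and we do not claim it as new. That a small residual first stage prevents inference is also familiar \citep{SS1997,Dufour1997}. Our contribution is to determine how small it can be in an identifying design. To our knowledge, neither the lower bounds nor the finiteness of $n^*(K,\kappa)$ has been established before.

Our methods have several antecedents. \citet{JW2019} relate the precision of two-way fixed effects to graph connectivity. Three-way tables are known to become much more complex once every side has length three \citep{DLO2006,EFRS2006}, and zero-one matrices can be extremely ill conditioned \citep{AV1997}. Our designs are incidence patterns of points and tropical hyperplanes \citep{DS2004}, and \citet{BJLR2018} show that tropical incidences in the plane can encode linear equations. These results suggest exponential behavior in the size of a table. Our problem differs in that the table has unrestricted size, while every nonzero entry of the first stage must lie in $[\kappa,1]$. This constraint determines the rates.

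Section~\ref{sec2} sets out the design, and Section~\ref{sec3} states the bounds. Section~\ref{sec4} gives the estimator, and Section~\ref{sec5} concludes. The Appendix contains the proofs.

\section{Triple DID-IV design with general exposure}\label{sec2}

\subsection{Set up}

There are $G$ states, $K\geq2$ groups and $T$ periods. Unit $i$ belongs to state $C_i$ and group $A_i$. In period $t$ it has outcome $Y_{i,t}$ and treatment $D_{i,t}\in\{0,1\}$. A \emph{cell} is a triple $(c,a,t)$. A \emph{design} is a known, nonzero array $Z\in\{0,1\}^{G\times K\times T}$, where $Z_{cat}=1$ means that the cell is exposed to the instrument.

Let $Y_{i,t}(0)$ and $Y_{i,t}(1)$ be integrable potential outcomes, and let $D^\infty_{i,t}$ be the treatment that unit $i$ would take if it were never exposed. For a variable $R_{i,t}$, write $\mu(R)$ for the array of cell means $E[R_{i,t}\mid C_i=c,A_i=a]$. The space of fixed effects is
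\begin{align*}
\cF=\{\nu:\ \nu_{cat}=\alpha_{ca}+\beta_{ct}+\gamma_{at}\ \text{for some }\alpha,\beta,\gamma\}.
\end{align*}
An array belongs to $\cF$ exactly when its triple difference vanishes on every $2\times2\times2$ subarray.

\subsection{The target parameter}

Let $\pi_{cat}=\Pr(D_{i,t}>D^\infty_{i,t}\mid C_i=c,A_i=a)$ be the share of compliers in a cell. We call the array $\pi$ the first stage.

\begin{Def}
The local average treatment effect on the treated in an exposed cell is
\begin{align*}
LATET_{cat}=E[Y_{i,t}(1)-Y_{i,t}(0)\mid C_i=c,\ A_i=a,\ D_{i,t}>D^\infty_{i,t}].
\end{align*}
\end{Def}

In the staggered design of \citet{Miyaji2025}, with states read as cohorts, this is his cohort specific parameter.

\subsection{The identifying assumptions}

\begin{Assumption}[Exclusion restriction and no carryover]\label{as1}
Outcomes depend on the instrument and treatment paths only through the current treatment, so that $Y_{i,t}=Y_{i,t}(D_{i,t})$.
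\end{Assumption}

\begin{Assumption}[Monotonicity and no response without exposure]\label{as2}
$D_{i,t}\geq D^\infty_{i,t}$ in exposed cells, and $D_{i,t}=D^\infty_{i,t}$ in unexposed cells.
\end{Assumption}

For a staggered instrument, the second part rules out anticipation. When the instrument can switch off, it also says that the response ends with exposure.

\begin{Assumption}[Common acceleration in the treatment and the outcome]\label{as3}
$\mu(D^\infty)\in\cF$ and $\mu(Y(D^\infty))\in\cF$.
\end{Assumption}

We impose common acceleration across all states, groups and periods, whereas \citet{Miyaji2025} needs it only for the comparisons that enter his estimands. Our upper bounds use this stronger version. Our lower bounds hold despite it.

\begin{Assumption}[Relevance in every exposed cell]\label{as4}
For a given $\kappa\in(0,1]$, we have $\pi_{cat}\geq\kappa$ whenever $Z_{cat}=1$.
\end{Assumption}

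Thus $\pi$ belongs to the set $\Pi(Z,\kappa)$ of arrays that vanish on unexposed cells and lie in $[\kappa,1]$ on exposed cells. Assumptions \ref{as1}--\ref{as4} give
\begin{align}\label{eq:means}
\mu(D)-\pi\in\cF,\qquad \mu(Y)-\pi\cdot LATET\in\cF,
\end{align}
where the product is taken cell by cell and is zero on unexposed cells.

\begin{Def}
A design is \emph{identifying} if zero is the only array in $\cF$ that vanishes on all unexposed cells.
\end{Def}

The next theorem records the standard argument that justifies this name.

\begin{Theorem}\label{th:id}
Under Assumptions \ref{as1}--\ref{as4}, all LATETs are point identified if and only if $Z$ is identifying. In that case each LATET equals a Wald ratio $\langle w,\mu(Y)\rangle/\langle w,\mu(D)\rangle$, with weights $w$ that depend only on the design and the cell.
\end{Theorem}

\section{The sample size that a design requires}\label{sec3}

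\subsection{Set up}

We measure the information in a design in a favorable case.

\begin{Assumption}[Sampling and a common effect]\label{as5}
From each state-group pair we independently draw a random sample of $n$ units, observed in all periods. In every cell, $\operatorname{Var}(Y_{i,t}\mid C_i=c,A_i=a)\leq1$. All LATETs equal a common value $\tau\in[-1,1]$.
\end{Assumption}

\begin{Def}
Let $n(Z,\kappa)$ be the least $n$ for which some test reports the sign of $\tau$ with error probability at most $1/4$, under every distribution that satisfies Assumptions \ref{as1}--\ref{as5} with $\tau\in\{-1,1\}$. Let $n^*(K,\kappa)$ be the supremum of $n(Z,\kappa)$ over all $G$, all $T$, and all identifying designs with $K$ groups.
\end{Def}

A lower bound on $n(Z,\kappa)$ also applies to estimating any LATET, or any convex average of LATETs, with error below one and probability at least $3/4$. For upper bounds, we use the distance between the first stage and the fixed effects,
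\begin{align*}
d(Z,\kappa)=\min\{\|\pi-\nu\|_\infty:\ \pi\in\Pi(Z,\kappa),\ \nu\in\cF\}.
\end{align*}
It is positive for an identifying design, because $\Pi(Z,\kappa)$ is compact and disjoint from $\cF$. Theorem~\ref{th:est} below shows that
\begin{align}\label{eq:nd}
n(Z,\kappa)\leq\lceil4/d(Z,\kappa)^2\rceil.
\end{align}

\subsection{Designs that keep the usual rate}

\begin{Theorem}\label{th:tame}
Let $Z$ be identifying.
\begin{itemize}
\item[(i)] Suppose that $K=2$, or that the instrument is staggered ($Z_{cat}$ is nondecreasing in $t$), or that some state, group or period is entirely unexposed. Then some $2\times2\times2$ subarray has exactly one exposed cell. Hence $d(Z,\kappa)\geq\kappa/8$ and $n(Z,\kappa)\leq\lceil256/\kappa^2\rceil$.
\item[(ii)] If $\kappa>3/4$, then $d(Z,\kappa)\geq(4\kappa-3)/8$ and $n(Z,\kappa)\leq\lceil256/(4\kappa-3)^2\rceil$.
\end{itemize}
\end{Theorem}

Part (i) says that these designs always contain the canonical design of \citet{Miyaji2025}. Part (ii) covers every identifying design with full compliance.

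\subsection{Lower bounds}

Our main result shows that the rate $\kappa^{-2}$ fails in general once there are three groups.

\begin{Theorem}\label{th:lower}
Let $m\geq6$ be an integer, and suppose that one of the following holds:
\begin{itemize}
\item[(i)] $K=3$ and $m\leq1/(4\kappa)-2$;
\item[(ii)] $K\geq4$ and $m\leq(16K\kappa)^{-(K-3)}$;
\item[(iii)] $K\geq4$ and $m\leq(\lfloor1/(8\kappa)\rfloor+1)^{\lfloor K/2\rfloor-1}$.
\end{itemize}
Then there is an identifying design with $K$ groups and $G=T\leq13m$ such that
\begin{align*}
n(Z,\kappa)\geq\frac{4^m}{384\,\kappa^2}.
\end{align*}
The bound remains valid if the researcher knows $\pi$, knows that $D^\infty_{i,t}=0$, and knows that $Y_{i,t}(1)-Y_{i,t}(0)=\tau$ for every unit and period.
\end{Theorem}

For $K=3$ and $\kappa=0.01$, we can take $m=23$. The bound then exceeds $10^{15}$, against an upper bound of $2.56\times10^6$ in Theorem~\ref{th:tame}(i). For $K=12$ and $\kappa=1/8$, we can take $m=32$, which gives the example in Section~\ref{sec1}.

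In the construction, each group receives a score that is the sum of a state-group term and a group-period term. In each state and period, the groups with the lowest score are unexposed, and compliance elsewhere is proportional to the excess score. Such a first stage lies in $\cF$. Ties between scores are arranged to force $m$ successive averaging steps, which end in a near tie of size $2^{-m}$. Treating this near tie as a tie makes the design identifying, while it barely changes the first stage.

\begin{Remark}
The same examples limit further differencing. Read the index $t$ as a second demographic attribute, and let the arrays describe changes from a baseline period in which nobody is exposed. Assumption~\ref{as3} then states that quadruple differences vanish. Observations in our examples are independent across cells, so setting baseline treatments and outcomes to zero gives the same lower bounds for two-period quadruple DID-IV.
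\end{Remark}

\subsection{Upper bounds}

Longer chains of ties might seem to give arbitrarily weak designs for fixed $K$ and $\kappa$. The next theorem rules this out.

\begin{Theorem}\label{th:upper}
Let $Z$ be identifying with $K\geq3$, and put $M=\min\{G,\,T,\,\lceil10/\kappa\rceil^{K-2}\}$. Then
\begin{align*}
d(Z,\kappa)\geq\kappa K^{-K^2M},\qquad n(Z,\kappa)\leq\big\lceil4\kappa^{-2}K^{2K^2M}\big\rceil.
\end{align*}
\end{Theorem}

Since $M\leq\min\{G,T\}$, the examples in Theorem~\ref{th:lower} also have the largest possible order of $\log(\kappa^2n(Z,\kappa))$ for their numbers of states and periods, when $K$ is fixed. Combining the bounds gives the rates.

\begin{Theorem}\label{th:rates}
For $0<\kappa\leq1/8$:
\begin{itemize}
\item[(i)] $n^*(2,\kappa)\asymp\kappa^{-2}$, and the same order holds for every $K$ if the supremum is restricted to staggered designs;
\item[(ii)] $\log n^*(3,\kappa)\asymp\kappa^{-1}$;
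\item[(iii)] for $K\geq4$, $c_K\kappa^{-(K-3)}\leq\log n^*(K,\kappa)\leq C_K\kappa^{-(K-2)}$, where $c_K,C_K>0$ depend only on $K$;
\item[(iv)] $\log\log n^*(K,\kappa)\asymp K\log(1/\kappa)$, uniformly in $K\geq3$.
\end{itemize}
\end{Theorem}

\section{Estimation and inference}\label{sec4}

Choose weights $w$ that solve
\begin{align}\label{eq:lp}
\max_w\ \sum_{(c,a,t):\,Z_{cat}=1}\min\{\kappa w_{cat},\,w_{cat}\}
\qquad\text{subject to}\quad w\perp\cF,\quad\|w\|_1\leq1.
\end{align}
This can be written as a linear program, and it uses no outcome or treatment data. Let $\bar Y$ and $\bar D$ be the arrays of sample means. Define the weighted Wald estimator $\hat\tau=\langle w,\bar Y\rangle/\langle w,\bar D\rangle$, with $\hat\tau=0$ if the denominator vanishes.

\begin{Theorem}\label{th:est}
Let $Z$ be identifying, and suppose that Assumptions \ref{as1}--\ref{as5} hold. The value of \eqref{eq:lp} is $d=d(Z,\kappa)$, and
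\begin{align*}
\Pr(|\hat\tau-\tau|\geq\delta)\leq\frac{10}{nd^2\delta^2}\qquad\text{for all }\delta\in(0,1].
\end{align*}
If $|\tau|=1$, the sign of $\langle w,\bar Y\rangle$ differs from that of $\tau$ with probability at most $1/(nd^2)$. In particular, \eqref{eq:nd} holds.
\end{Theorem}

This gives conservative finite-sample confidence intervals under arbitrary serial dependence within units. It also allows a researcher to compute a precision guarantee for her own design before collecting data.

\section{Conclusion}\label{sec5}

Triple DID-IV keeps its usual precision in identifying designs with two groups or with a staggered instrument. Without both restrictions, identification of every LATET and relevance in every cell give only a very weak guarantee. The worst-case sample size is exponential in $1/\kappa$ for three groups, and doubly exponential in the number of groups for $\kappa\leq1/8$. Our examples are constructed, and we do not claim that they are typical. In an identifying design, one entirely unexposed state, group or period excludes them.

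Two questions remain open. One is the exact exponent of $\kappa$ for $K\geq4$. The other is the location, between $1/8$ and $3/4$, of the compliance threshold above which $n^*(K,\kappa)$ is bounded in $K$.

\appendix
\section*{Appendix}

We use one observation repeatedly. The indicator of a line of cells, obtained by fixing two of the three indices, belongs to $\cF$. Hence every line of an identifying design contains an unexposed cell. For each $(c,t)$, we fix an unexposed group $k(c,t)$. The proof of Theorem~\ref{th:est}, and thus of \eqref{eq:nd}, does not use the other theorems.

\begin{proof}[\textbf{Proof of Theorem \ref{th:id}}]
Let $Z$ be identifying and let $e$ be an exposed cell. Restriction to the unexposed cells is injective on $\cF$. So for $\nu\in\cF$, the entry $\nu_e$ is a fixed linear combination of the unexposed entries. This gives $w\perp\cF$ that equals one at $e$ and zero at the other exposed cells. By \eqref{eq:means}, $\langle w,\mu(D)\rangle=\pi_e>0$ and $\langle w,\mu(Y)\rangle=\pi_e\,LATET_e$.

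Conversely, let $\nu\in\cF$ be nonzero and vanish on the unexposed cells. In each exposed cell $e$, add $\nu_e/\pi_e$ to the untreated outcome of every complier. Compliers are treated, so the observed data do not change. The array $\mu(Y(D^\infty))$ changes by $\nu$, so the assumptions still hold. But $LATET_e$ changes by $-\nu_e/\pi_e$, which is nonzero for some $e$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:tame}}]
(i) A connected bipartite graph that is not complete has two vertices at distance three. It therefore has a $2\times2$ block with exactly three edges.

Suppose first that period $t_0$ is entirely unexposed, and that period $t$ has an exposed cell. Join $c$ and $a$ when $Z_{cat}=0$. If this graph were disconnected, with a component $V$, then
\begin{align*}
\nu_{cas}=(\one\{c\in V\}-\one\{a\in V\})\,\one\{s=t\}
\end{align*}
would be a nonzero element of $\cF$ vanishing on the unexposed cells. So the graph is connected and not complete. A block with three edges, taken in periods $t_0$ and $t$, is the required subarray. The cases of an unexposed state or group are symmetric. In a staggered identifying design, period $1$ is entirely unexposed, because every line contains an unexposed cell.

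Now let $K=2$. Join $c$ and $t$ when both groups are unexposed. If this graph were disconnected, with a component $V$, then
\begin{align*}
\nu_{cat}=(\one\{a=1\}-\one\{k(c,t)=1\})\,(\one\{c\in V\}-\one\{t\in V\})
\end{align*}
would again contradict identification. So there is a block with three edges. Its fourth pair $(c,t)$ has exactly one exposed group, which gives the subarray.

On such a subarray, the triple difference of $\pi-\nu$ has absolute value at least $\kappa$ for all $\pi\in\Pi(Z,\kappa)$ and $\nu\in\cF$. Hence $8\|\pi-\nu\|_\infty\geq\kappa$.

(ii) Since $Z\notin\cF$, some triple difference of $Z$ is nonzero. Orient it so that $p\in\{1,\dots,4\}$ exposed cells have a plus sign and at most $p-1$ have a minus sign. The corresponding triple difference of $\pi-\nu$ is at least $p\kappa-(p-1)\geq4\kappa-3$.

In both parts, the bound on $n(Z,\kappa)$ follows from \eqref{eq:nd}.
\end{proof}

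The proof of Theorem~\ref{th:lower} uses three lemmas. The first is a standard two-point argument.

\begin{Lemma}\label{lem:two}
Let $Z$ be identifying, $\pi\in\Pi(Z,\kappa)$ and $\nu\in\cF$. Then $n(Z,\kappa)\geq1/(3\|\pi-\nu\|_2^2)$, even with the additional knowledge listed in Theorem~\ref{th:lower}.
\end{Lemma}

\begin{proof}
For a unit in state $c$ and group $a$, draw $B_{i,t}\sim\text{Bernoulli}(\pi_{cat})$ and $\xi_{i,t}\sim\mathcal N(0,1)$, all independent. For $\tau=\pm1$, set $D^\infty_{i,t}=0$, $D_{i,t}=Z_{cat}B_{i,t}=B_{i,t}$, and
\begin{align*}
Y_{i,t}(j)=\tau(\pi-\nu)_{cat}+\xi_{i,t}+\tau(j-B_{i,t}),\qquad j\in\{0,1\}.
\end{align*}
Every individual effect is $\tau$, and $\mu(Y(D^\infty))=-\tau\nu\in\cF$. The observed outcome is $\tau(\pi-\nu)_{cat}+\xi_{i,t}$. Thus Assumptions \ref{as1}--\ref{as5} hold.

The treatments are independent of the observed outcomes, and their law does not depend on $\tau$. We are therefore testing between two normal vectors with identity covariance whose means are $2x$ apart, where $x=\sqrt n\,\|\pi-\nu\|_2$. By the Neyman--Pearson lemma, one of the two error probabilities is at least $\Phi(-x)\geq1/2-0.4x$. This exceeds $1/4$ if $x^2<1/3$.
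\end{proof}

Next, we turn a finite set $S\subset\R^K$ into a design. Index both the states and the periods by $S$, and put
\begin{align}\label{eq:nu}
\nu_{cat}=(c-t)_a-\min_b(c-t)_b,\qquad Z_{cat}=\one\{\nu_{cat}\geq1/4\}.
\end{align}
Then $\nu\in\cF$. Two points of $S$ are \emph{tied} on a set of groups if, for one of the two ways of naming them $c$ and $t$, all those groups are unexposed at $(c,t)$. A map $\varphi:S\to\R^K$ is \emph{compatible} if $\varphi_a-\varphi_b$ takes the same value at any two points tied on $\{a,b\}$. We call $S$ \emph{rigid} if, for every compatible $\varphi$, all differences $\varphi_a-\varphi_b$ are constant on $S$.

\begin{Lemma}\label{lem:set}
Let $m\geq6$. Suppose that $S$ is rigid and $Z\neq0$. Suppose also that every entry of $\nu$ lies in $\{0,2^{-m}\}\cup[1/4,1/(4\kappa)]$, and that at most eight entries equal $2^{-m}$. Then $Z$ is identifying and $n(Z,\kappa)\geq4^m/(384\kappa^2)$.
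\end{Lemma}

\begin{proof}
Let $\eta_{cat}=\alpha_{ca}+\beta_{ct}+\gamma_{at}$ vanish on the unexposed cells. All groups are unexposed when $c=t$, so $\gamma_{at}=-\alpha_{ta}-\beta_{tt}$. Hence
\begin{align*}
\eta_{cat}-\eta_{cbt}=(\alpha_{ca}-\alpha_{cb})-(\alpha_{ta}-\alpha_{tb}).
\end{align*}
It follows that $c\mapsto(\alpha_{ca})_a$ is compatible. By rigidity, $\eta_{cat}$ does not depend on $a$. By \eqref{eq:nu}, each $(c,t)$ has an unexposed group, so $\eta=0$ and $Z$ is identifying.

The array $\pi_{cat}=4\kappa\nu_{cat}Z_{cat}$ belongs to $\Pi(Z,\kappa)$, and $\|\pi-4\kappa\nu\|_2^2\leq128\kappa^24^{-m}$. Lemma~\ref{lem:two} gives the bound.
\end{proof}

A \emph{fence} is a sequence of integer vectors in which consecutive terms differ by one in a single coordinate, and nonconsecutive terms are incomparable in the coordinatewise order.

\begin{Lemma}\label{lem:fence}
Under condition (ii) or (iii) of Theorem~\ref{th:lower}, there is a fence with $2m-1$ terms in $\{0,\dots,L\}^{K-2}$, for some integer $1\leq L\leq1/(8\kappa)$.
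\end{Lemma}

\begin{proof}
Initial segments of fences are fences, so it suffices to find one with at least $2m-1$ terms. We use the fact that a box of lattice points has a Hamiltonian path with unit steps, obtained by traversing its layers back and forth.

Under (iii), let $p=\lfloor K/2\rfloor-1$ and $L=\lfloor1/(8\kappa)\rfloor$. Then $L\geq1$, because $m>1$. Let $v_1,\dots,v_m$ begin a Hamiltonian path in $\{0,\dots,L\}^p$. Put $r_{2j-1}=(v_j,L\one-v_j)$, with a zero appended if $K$ is odd. Let $r_{2j}$ be the coordinatewise maximum of $r_{2j-1}$ and $r_{2j+1}$. The odd terms are distinct and have coordinate sum $pL$. The even terms are distinct and have sum $pL+1$. Finally, $r_{2j}\geq(v,L\one-v)$ holds exactly when $v$ lies between $v_j$ and $v_{j+1}$ in each coordinate, that is, when $v\in\{v_j,v_{j+1}\}$. So the sequence is a fence.

Under (ii), let $p=K-3$, $\ell=\lfloor1/(16K\kappa)\rfloor\geq1$ and $L=2\ell p\leq1/(8\kappa)$. Take a Hamiltonian path in $\{0,\dots,\ell\}^p$, multiply it by two, and insert the midpoints of its edges. This gives a path $v_0,\dots,v_N$ with $N=2(\ell+1)^p-2\geq2m-2$. Only consecutive points of this path are at distance one. Indeed, by parity, such a pair consists of a midpoint and a point with even coordinates, and the latter must be an end of the midpoint's edge.

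Write $|v|$ for the coordinate sum. For $v$ on the path, form $\lambda(v)=(v,L-|v|)$ and, if $v\neq0$, also $\lambda^+(v)=(v,L-|v|+1)$. These vectors lie in $\{0,\dots,L\}^{K-2}$. The only comparisons between distinct vectors are $\lambda(v')\leq\lambda^+(v)$, where $v'=v$ or $v-v'$ is a coordinate vector. In both cases the two vectors differ by one in a single coordinate.

The graph of these comparisons connects $\lambda(v_0)$ to $\lambda(v_N)$, and each edge changes the index along the path by at most one. A shortest connecting path therefore has at least $N+1\geq2m-1$ terms. It has no chords, so it is a fence.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:lower}}]
We construct sets $S$ with $|S|\leq13m$ that satisfy Lemma~\ref{lem:set}. Each contains two points that differ by a coordinate vector, so $Z\neq0$.

\medskip\noindent\emph{Step 1: an averaging sequence.}
Let $\sigma_j=1$ for odd $j$ and $\sigma_j=0$ for even $j$. Define $\theta_0=0$ and $\theta_j=(\theta_{j-1}+\sigma_j)/2$, so that $\theta_j=(1+\sigma_j-2^{-j})/3$. For $j\geq1$,
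\begin{align}\label{eq:theta}
\tfrac14\leq\theta_j<\tfrac23,\qquad
|\theta_j-\theta_{j-1}|=|\sigma_j-\theta_j|\geq\tfrac14,\qquad
\theta_{j-1}+\theta_j=1-2^{-j}.
\end{align}
Call a set of real numbers \emph{separated} if distinct elements differ by at least $1/4$. By \eqref{eq:theta}, the set $\Lambda_j=\mathbb Z+\{0,\theta_{j-1},\theta_j\}$ is separated.

\medskip\noindent\emph{Step 2: blocks.}
A \emph{block} is a subset $\{(x,-y,r):(x,y)\in W\}$ of $S$, where $r\in\R^{K-2}$ is fixed and $(0,0)\in W\subset\R^2$. Two points of a block differ by $(\Delta x,-\Delta y,0,\dots,0)$. If two of the first three coordinates of this vector are equal, they are minimal either in the vector or in its negative. Thus points with equal $x$ are tied on $\{1,3\}$, points with equal $y$ on $\{2,3\}$, and points with equal $x+y$ on $\{1,2\}$.

Points whose sums $x+y$ differ by $2^{-m}$ are also tied on $\{1,2\}$. For one of the two signs, the minimum is attained in coordinate $1$ or $2$, and the other of these coordinates exceeds it by $2^{-m}<1/4$.

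Let $\varphi$ be compatible. On a block, consider $\varphi_1-\varphi_3$ and $\varphi_3-\varphi_2$, each minus its value at $(x,y)=(0,0)$. By the ties above, these are functions $f(x)$ and $g(y)$, with $f(0)=g(0)=0$. Moreover, for $(x,y),(x',y')\in W$,
\begin{align}\label{eq:fg}
f(x)+g(y)=f(x')+g(y')\quad\text{if}\quad|x+y-x'-y'|\in\{0,2^{-m}\}.
\end{align}

\medskip\noindent\emph{Step 3: three groups.}
Put $u_j=\lfloor j/2\rfloor+\theta_j$, $q_j=\lfloor j/2\rfloor+1$ and $q=q_{m+1}$. Then
\begin{align}\label{eq:u}
2u_j=u_{j-1}+q_j=j+\theta_{j-1}\quad(j\geq1),\qquad u_{m-1}+u_m=m-2^{-m}.
\end{align}
Let $S$ be a single block, with $r=0$ and with $W$ consisting of
\begin{align*}
&(i,0),\ (0,i),\ (i,1)&&(i=0,\dots,q),\\
&(u_j,u_j),\ (u_j,q_{j+1}),\ (q_{j+1},u_j)&&(j=0,\dots,m),\\
&p^\circ=(\lfloor m/2\rfloor,\lceil m/2\rceil),\quad p^*=(u_{m-1},u_m).
\end{align*}
There are at most $3(q+1)+3(m+1)+2\leq13m$ points.

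Each entry of $\nu$ is $0$, $|\Delta x|$, $|\Delta y|$ or $|\Delta(x+y)|$, and so is at most $m+2\leq1/(4\kappa)$. The values of $x$ and $y$ lie in $\mathbb Z\cup\{u_j:j\geq0\}$. This set is separated, since its part in $[i,i+1]$ lies in $\Lambda_{2i+1}$ for $i\geq0$. Except at $p^*$, the sums lie in the separated set $\mathbb Z\cup\{j+\theta_{j-1}:j\geq1\}$. The sum at $p^*$ is at distance $2^{-m}$ from $m$. Since $\theta_{m-2}<2/3$, it is at distance at least $1/4$ from the rest of that set.

Because $q+1\leq(m+5)/2<m$, only $p^\circ$ has sum $m$. Thus at most two entries of $\nu$ equal $2^{-m}$, one for each ordering of $p^\circ$ and $p^*$. All other nonzero entries are at least $1/4$.

To prove rigidity, set $s=g(1)$ and apply \eqref{eq:fg} repeatedly. Comparing $(i,1)$ with $(i+1,0)$, and $(i,0)$ with $(0,i)$, gives $f(i)=g(i)=si$ for $0\leq i\leq q$. Comparing $(u_j,q_{j+1})$ with $(q_{j+1},u_j)$ gives $f(u_j)=g(u_j)$. Comparing $(u_j,u_j)$ with $(u_{j-1},q_j)$ gives $2f(u_j)=f(u_{j-1})+sq_j$. Since $u_0=0$, induction and \eqref{eq:u} yield $f(u_j)=g(u_j)=su_j$ for $j\leq m$.

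Finally, comparing $p^*$ with $p^\circ$ gives $s(m-2^{-m})=sm$. Hence $s=0$, so $f$ and $g$ vanish and $S$ is rigid. This proves case (i).

\medskip\noindent\emph{Step 4: at least four groups.}
We now place the averaging steps in different blocks. Take the fence $r_1,\dots,r_{2m-1}$ from Lemma~\ref{lem:fence}, and define
\begin{align*}
W_{2j-1}&=\{0,1\}^2\cup\{(\theta_{j-1},\sigma_j),(\theta_j,\theta_j),(\theta_j,\sigma_{j+1}),(\sigma_{j+1},\theta_j)\}&&(1\leq j\leq m),\\
W_{2j}&=\{0,1\}^2\cup\{(\theta_j,\sigma_{j+1})\}&&(1\leq j<m).
\end{align*}
Add the point $p^*=(\theta_{m-1},\theta_m)$ to $W_{2m-1}$. Each $W_{2j}$ is contained in both of its neighbors. Let
\begin{align*}
S=\{(x,-y,r_l):\ 1\leq l\leq2m-1,\ (x,y)\in W_l\}.
\end{align*}
Then $|S|\leq8m+5(m-1)+1\leq13m$. The coordinates of any difference of two points lie in $[-L,L]$, so every entry of $\nu$ is at most $2L\leq1/(4\kappa)$.

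Consider $c=(x,-y,r_l)$ and $t=(x',-y',r_{l'})$. If $|l-l'|\geq2$, then $r_l-r_{l'}$ has a negative coordinate. The minimum of $c-t$ is therefore an integer $-h\leq-1$. The entries of $\nu$ for groups $a\geq3$ are integers. Those for groups $1$ and $2$ are
\begin{align*}
x+(1-x')+(h-1)\qquad\text{and}\qquad y'+(1-y)+(h-1).
\end{align*}
Each summand is zero or at least $1/4$, so the same is true of these entries.

If $|l-l'|\leq1$, then $(x,y)$ and $(x',y')$ lie in a common set $W_{2j-1}$. On that set $x$, $y$ and $x+y$ take values in $\Lambda_j$, except for the sum $1-2^{-m}$ at $p^*$. By \eqref{eq:theta}, this sum is at distance at least $1/4$ from $\Lambda_m\setminus\{1\}$. Up to sign, a difference of two coordinates of $c-t$ is an integer, or $\Delta x$ plus an integer, or $\Delta y$ plus an integer, or $\Delta(x+y)$. Its absolute value is thus zero or at least $1/4$, unless it is $\Delta(x+y)$ for $p^*$ and a point with sum one. In that case it is $2^{-m}$. The last two blocks contain four points with sum one, so there are eight such ordered pairs. Each gives at most one entry equal to $2^{-m}$.

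\medskip\noindent\emph{Step 5: rigidity for at least four groups.}
Let $\varphi$ be compatible, and let $f_l,g_l$ be the functions of Step 2 on block $l$. We have
\begin{align*}
(x,-y,r_l)-(0,-1,r_l)=(x,1-y,0,\dots,0)\geq0,
\end{align*}
so these two points are tied on $\{3,\dots,K\}$. Hence $\varphi_a-\varphi_3$ is constant on each block for $a\geq3$. Any such group $a$ can therefore replace group $3$ in the definition of $f_l$ and $g_l$.

Suppose that $r_l$ and $r_{l+1}$ differ in the coordinate of group $b\geq3$. The two copies of a point of $W_l\cap W_{l+1}$ are tied on all groups other than $b$. Since $K\geq4$, these groups include $1$, $2$ and some $a\geq3$. Thus $f_l(x)=f_{l+1}(x)$ and $g_l(y)=g_{l+1}(y)$ at all common points $(x,y)$. Comparing $(1,0)$ with $(0,1)$ then shows that $f_l(1)=g_l(1)=s$, for a number $s$ that does not depend on $l$.

On block $2j-1$, equation \eqref{eq:fg} gives
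\begin{align*}
f_{2j-1}(\theta_j)=g_{2j-1}(\theta_j),\qquad
2f_{2j-1}(\theta_j)=f_{2j-1}(\theta_{j-1})+s\sigma_j.
\end{align*}
The common point $(\theta_j,\sigma_{j+1})$ carries the value $f_{2j-1}(\theta_j)$ to blocks $2j$ and $2j+1$. By induction from $\theta_0=0$, we obtain $f_l(x)=sx$ and $g_l(y)=sy$ on every block. Comparing $p^*$ with $(1,0)$ gives $s(1-2^{-m})=s$, so $s=0$. All differences between coordinates of $\varphi$ are thus constant on each block.

It remains to compare consecutive blocks. Differences that do not involve group $b$ agree, by the ties between copies. Let $r$ and $r'$ be the smaller and the larger of the two fence vectors. The vector $(0,0,r)-(1,0,r')$ equals $-1$ in coordinates $1$ and $b$, and zero elsewhere. These two points are tied on $\{1,b\}$, so $\varphi_1-\varphi_b$ agrees as well. Hence $S$ is rigid, which proves cases (ii) and (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:upper}}]
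Take $\pi\in\Pi(Z,\kappa)$ and $\nu_{cat}=\alpha_{ca}+\beta_{ct}+\gamma_{at}$, and put $\varepsilon=\|\pi-\nu\|_\infty$. We must show that $\kappa\leq K^{K^2M}\varepsilon$, so we may assume that $\varepsilon<\kappa/8$. All entries of $\nu$ lie in $[-\varepsilon,1+\varepsilon]$. They are at most $\varepsilon$ on unexposed cells and at least $\kappa-\varepsilon$ on exposed cells. We will correct $\nu$ to an array in $\cF$ that vanishes exactly on all unexposed cells.

For groups $a<b$, let $H_{ab}$ be the bipartite graph that joins state $c$ to period $t$ when $Z_{cat}=Z_{cbt}=0$.

\medskip\noindent\emph{Step 1: an induced matching in $H_{ab}$ has at most $M$ edges.}
An induced matching is a set of disjoint edges with no other edge among their endpoints. Its size is clearly at most $\min\{G,T\}$.

Fix a group $k_0\notin\{a,b\}$. Assign to state $c$ the vector $(\nu_{ck1}-\nu_{ca1})_{k\notin\{a,k_0\}}$, which lies in $[-5/4,5/4]^{K-2}$. Divide this cube into $\lceil10/\kappa\rceil^{K-2}$ boxes with sides at most $\kappa/4$. It suffices to show that two disjoint edges $(c,t)$ and $(c',t')$ whose states share a box are joined by another edge.

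Since $\nu\in\cF$, the quantity
\begin{align*}
\delta_k=(\nu_{c'ks}-\nu_{c'as})-(\nu_{cks}-\nu_{cas})
\end{align*}
does not depend on the period $s$. Exchanging the two edges if necessary, assume that $\delta_{k_0}\geq0$. Then $\delta_k\geq-\kappa/4$ for every $k$, while $\delta_a,\delta_b\leq\kappa/4$. For $k=k(c',t)$ and $j\in\{a,b\}$, we obtain
\begin{align*}
\nu_{c'jt}=\nu_{c'kt}+\nu_{cjt}-\nu_{ckt}+\delta_j-\delta_k\leq3\varepsilon+\kappa/2<\kappa-\varepsilon.
\end{align*}
Both cells $(c',a,t)$ and $(c',b,t)$ are therefore unexposed, so $(c',t)$ is an edge.

\medskip\noindent\emph{Step 2: reduction to a bounded number of variables.}
By Step 1, $H_{ab}$ has at most $M$ components that contain an edge. Each has diameter at most $3M$, because taking every third edge of a shortest path gives an induced matching.

Attach a vector in $\R^K$ to each state and each period by $x_c=(\alpha_{ca})_a$ and $x_t=(-\gamma_{at})_a$. Then
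\begin{align}\label{eq:x}
\nu_{cat}-\nu_{cbt}=(x_c-x_t)_a-(x_c-x_t)_b.
\end{align}
So $x_{v,a}-x_{v,b}$ changes by at most $2\varepsilon$ as the vertex $v$ moves along an edge of $H_{ab}$. For each component $Q$ of $H_{ab}$ that contains an edge, we can therefore choose a number $y_{ab,Q}$ with
\begin{align}\label{eq:y}
|x_{v,a}-x_{v,b}-y_{ab,Q}|\leq6M\varepsilon\qquad\text{for all }v\in Q.
\end{align}
The resulting vector $y$ has at most $P=K(K-1)M/2$ entries.

\medskip\noindent\emph{Step 3: correction.}
For each state or period $v$, form a graph $J_v$ on the groups, joining $a<b$ when $v$ is not isolated in $H_{ab}$. Label this edge by $y_{ab,Q}$, where $Q$ is the component of $v$. The differences $x_{v,a}-x_{v,b}$ telescope around any simple cycle of $J_v$. By \eqref{eq:y}, the signed sum of the labels around the cycle is at most $6KM\varepsilon$ in absolute value.

Collect these signed sums, over all $v$ and all simple cycles, as $By$. The matrix $B$ has entries in $\{-1,0,1\}$, at most $K$ nonzero entries per row, and rank $r\leq P$. If $r=0$, set $y'=y$. Otherwise choose a nonsingular $r\times r$ submatrix. Its determinant is a nonzero integer, and its cofactors are at most $K^{(r-1)/2}$ in absolute value by Hadamard's inequality. Changing only the $r$ selected entries of $y$, we can make the $r$ selected sums vanish. The selected rows span the row space, so the new vector $y'$ satisfies
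\begin{align*}
By'=0,\qquad\|y'-y\|_\infty\leq rK^{(r-1)/2}\cdot6KM\varepsilon\leq6MPK^{(P+1)/2}\varepsilon.
\end{align*}

All cycle sums of $y'$ vanish. Hence there is $x'_v\in\R^K$ with $x'_{v,a}-x'_{v,b}=y'_{ab,Q}$ on every edge of $J_v$. Choose it to agree with $x_v$ at one group in each component of $J_v$. Summing along paths of length at most $K-1$, and using \eqref{eq:y} and $(K-1)M\leq P$, we get
\begin{align*}
\|x'_v-x_v\|_\infty\leq6(K-1)M\big(1+PK^{(P+1)/2}\big)\varepsilon\leq\rho,\qquad\rho=12P^2K^{(P+1)/2}\varepsilon.
\end{align*}

\medskip\noindent\emph{Step 4: use of identification.}
Define
\begin{align*}
\nu'_{cat}=(x'_c-x'_t)_a-(x'_c-x'_t)_{k(c,t)}.
\end{align*}
This array lies in $\cF$ and vanishes when $a=k(c,t)$. If another group $a$ is unexposed at $(c,t)$, then $c$ and $t$ lie in the same component of the graph for the pair $\{a,k(c,t)\}$, so again $\nu'_{cat}=0$. Since $Z$ is identifying, $\nu'=0$.

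Take any exposed cell $(c,a,t)$. By \eqref{eq:x} and $\nu'_{cat}=0$,
\begin{align*}
\kappa-2\varepsilon\leq\nu_{cat}-\nu_{c,k(c,t),t}\leq4\rho.
\end{align*}
As $K,P\geq3$, we have $50\leq K^4$, $P^2\leq K^{P-1}$ and $(P+1)/2\leq P-1$. Therefore
\begin{align*}
\kappa\leq50P^2K^{(P+1)/2}\varepsilon\leq K^{2P+2}\varepsilon\leq K^{K^2M}\varepsilon.
\end{align*}
The bound on $n(Z,\kappa)$ follows from \eqref{eq:nd}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:rates}}]
The upper bound in (i) is Theorem~\ref{th:tame}. The other upper bounds follow from Theorem~\ref{th:upper}, which gives
\begin{align*}
\log n^*(K,\kappa)\leq\log(5/\kappa^2)+2K^2\lceil10/\kappa\rceil^{K-2}\log K.
\end{align*}

For any $K$, take $G=T=2$ and expose a single cell in the second period. This design is staggered and identifying. Lemma~\ref{lem:two}, with $\pi=\kappa Z$ and $\nu=0$, gives $n(Z,\kappa)\geq1/(3\kappa^2)$. This proves (i), and it shows that $\log n^*\geq3$ for $\kappa\leq1/8$.

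For $m\geq6$ and $\kappa\leq1/8$, the bound in Theorem~\ref{th:lower} is at least $4^m/6\geq e^m$. Hence $\log n^*\geq\max\{3,x/2\}$, where $x$ is any of the upper limits on $m$ in that theorem for the given $K$. This proves the lower bounds in (ii) and (iii), and in (iv) for $K=3$.

For $K\geq4$, we have $\lfloor K/2\rfloor-1\geq K/5$ and $\lfloor1/(8\kappa)\rfloor+1\geq\max\{2,1/(8\kappa)\}\geq\kappa^{-1/4}$. Thus $\log n^*\geq\max\{3,\kappa^{-K/20}/2\}\geq\kappa^{-K/40}$, which completes (iv).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:est}}]
The objective in \eqref{eq:lp} equals $\min_{\pi\in\Pi(Z,\kappa)}\langle w,\pi\rangle$. For feasible $w$ and $\nu\in\cF$, we have $\langle w,\pi\rangle=\langle w,\pi-\nu\rangle\leq\|\pi-\nu\|_\infty$. So the value is at most $d$.

Conversely, the convex set $\Pi(Z,\kappa)+\cF$ does not meet the open sup-norm ball of radius $d$ about zero. By separation, there is $w$ with $\|w\|_1=1$ whose inner product with every element of that set is at least $d$. Since $\cF$ is a subspace, $w\perp\cF$. The value is therefore $d$.

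Now let $w$ solve \eqref{eq:lp}. By \eqref{eq:means},
\begin{align*}
E\langle w,\bar D\rangle=\langle w,\pi\rangle\geq d,\qquad E\langle w,\bar Y\rangle=\tau\langle w,\pi\rangle.
\end{align*}
By the triangle inequality, the standard deviations of $\langle w,\bar Y\rangle$, $\langle w,\bar D\rangle$ and $\langle w,\bar Y-\tau\bar D\rangle$ are at most $1/\sqrt n$, $1/(2\sqrt n)$ and $3/(2\sqrt n)$. Chebyshev's inequality gives the claim about the sign. It also gives
\begin{align*}
\Pr\big(\langle w,\bar D\rangle<d/2\big)\leq\frac1{nd^2},\qquad
\Pr\big(|\langle w,\bar Y-\tau\bar D\rangle|\geq\delta d/2\big)\leq\frac9{nd^2\delta^2}.
\end{align*}
Outside these two events, $|\hat\tau-\tau|<\delta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alon and Vu(1997)]{AV1997}
Alon, N. and V. H. Vu (1997): ``Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs,'' \emph{Journal of Combinatorial Theory, Series A}, 79.

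\bibitem[Borusyak et~al.(2024)]{BJS2024}
Borusyak, K., X. Jaravel, and J. Spiess (2024): ``Revisiting event-study designs: Robust and efficient estimation,'' \emph{Review of Economic Studies}, 91.

\bibitem[Brandt et~al.(2018)]{BJLR2018}
Brandt, M., M. Jones, C. Lee, and D. Ranganathan (2018): ``Incidence geometry and universality in the tropical plane,'' \emph{Journal of Combinatorial Theory, Series A}, 159.

\bibitem[Chen et~al.(2025)]{Chen2025}
Chen, X., P. H. C. Sant'Anna, and H. Xie (2025): ``Efficient difference-in-differences and event study estimators,'' arXiv preprint.

\bibitem[de~Chaisemartin(2010)]{dC2010}
de Chaisemartin, C. (2010): ``A note on instrumented difference in differences,'' working paper.

\bibitem[de~Chaisemartin and D'Haultf{\oe}uille(2018)]{dCDH2018}
de Chaisemartin, C. and X. D'Haultf{\oe}uille (2018): ``Fuzzy differences-in-differences,'' \emph{Review of Economic Studies}, 85.

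\bibitem[De~Loera and Onn(2006)]{DLO2006}
De Loera, J. A. and S. Onn (2006): ``All linear and integer programs are slim 3-way transportation programs,'' \emph{SIAM Journal on Optimization}, 17.

\bibitem[Develin and Sturmfels(2004)]{DS2004}
Develin, M. and B. Sturmfels (2004): ``Tropical convexity,'' \emph{Documenta Mathematica}, 9.

\bibitem[Dufour(1997)]{Dufour1997}
Dufour, J.-M. (1997): ``Some impossibility theorems in econometrics with applications to structural and dynamic models,'' \emph{Econometrica}, 65.

\bibitem[Eriksson et~al.(2006)]{EFRS2006}
Eriksson, N., S. E. Fienberg, A. Rinaldo, and S. Sullivant (2006): ``Polyhedral conditions for the nonexistence of the MLE for hierarchical log-linear models,'' \emph{Journal of Symbolic Computation}, 41.

\bibitem[Hudson et~al.(2017)]{Hudson2017}
Hudson, S., P. Hull, and J. Liebersohn (2017): ``Interpreting instrumented difference-in-differences,'' working paper.

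\bibitem[Jochmans and Weidner(2019)]{JW2019}
Jochmans, K. and M. Weidner (2019): ``Fixed-effect regressions on network data,'' \emph{Econometrica}, 87.

\bibitem[Miyaji(2024)]{Miyaji2024}
Miyaji, S. (2024): ``Instrumented difference-in-differences with heterogeneous treatment effects,'' arXiv:2405.12083, revised October 2026.

\bibitem[Miyaji(2025)]{Miyaji2025}
Miyaji, S. (2025): ``Triple instrumented difference-in-differences,'' arXiv preprint, January 2025.

\bibitem[Olden and M{\o}en(2022)]{Olden2022}
Olden, A. and J. M{\o}en (2022): ``The triple difference estimator,'' \emph{Econometrics Journal}, 25.

\bibitem[Ortiz-Villavicencio and Sant'Anna(2025)]{Ortiz2025}
Ortiz-Villavicencio, M. and P. H. C. Sant'Anna (2025): ``Better understanding triple differences estimators,'' arXiv:2505.09942.

\bibitem[Raaschou-Pedersen(2026)]{RP2026}
Raaschou-Pedersen, J. S. (2026): ``Doubly robust instrumented difference-in-differences,'' arXiv:2605.03699.

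\bibitem[Staiger and Stock(1997)]{SS1997}
Staiger, D. and J. H. Stock (1997): ``Instrumental variables regression with weak instruments,'' \emph{Econometrica}, 65.

\bibitem[Strezhnev(2023)]{Strezhnev2023}
Strezhnev, A. (2023): ``Decomposing triple-differences regression under staggered adoption,'' arXiv:2307.02735.

\end{thebibliography}
\end{document}
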